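\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\wel}{\mathrm{Wel}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\vv}{\mathbf{v}}

\title{A Short Proof that Balanced Reserves Withstand Aftermarkets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ identical items are sold by uniform-price auction and can then be resold in a voluntary, unsubsidized aftermarket. Valuations are independent, marginal values are non-increasing, and the expected optimal welfare is $W$. Babaioff, Immorlica, Li and Lucier proved that a reserve of $W/(2m)$ guarantees expected welfare at least $W/2$ in every Bayes-Nash equilibrium. We give a short proof that any reserve $p$ guarantees $\min\{mp,\,W-mp\}$, which contains both their theorem and its version for imprecise reserves. The proof compares equilibrium play with bidding the reserve for one's own demand. It uses no resampled valuations and no optimal allocations of a reduced supply. The same method shortens the proof of their guarantee for balanced posted prices. We also give a deterministic version of their negative example. In it, an aftermarket with a fixed resale price costs the auction without a reserve a factor $\Omega(m)$ in welfare, at an equilibrium with undominated bids.
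\end{abstract}

\section{Introduction}

A bidder who expects to resell her winnings need not bid like a consumer. A welfare bound proved for an auction alone can therefore fail when trade continues after the auction closes. \citet{BILL} studied this effect with carbon allowance auctions in mind. They showed that the uniform-price auction can lose almost all of the available welfare, and they analyzed three remedies: smooth auctions, balanced posted prices, and a balanced reserve.

The reserve is the remedy they propose, and we take its guarantee to be their main theorem. Its statement resembles the classical prophet inequality for one item, but its proof uses techniques developed for combinatorial auctions. \emph{Can it be proved as simply as the one-item inequality?} We show that it can.

\paragraph{The Model.}
Buyers with independent private valuations acquire items in a primary market and then meet in an aftermarket. The aftermarket can be any \emph{trade mechanism}, meaning that every buyer may stay out of it and that it receives no subsidy. Arbitrary information may be released between the two stages. We write $W$ for the expected optimal welfare.

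\paragraph{Main Result: Balanced Reserves.}
We prove the following form of the reserve theorem.

\medskip\noindent
\textbf{Theorem} (informal). Let $m$ identical items be sold by uniform-price auction with reserve $p$, followed by a trade mechanism. If valuations are independent and have non-increasing marginal values, every Bayes-Nash equilibrium has expected welfare at least $\min\{mp,\,W-mp\}$.
\medskip

To see why, fix any bids, and suppose that they leave a fraction $q$ of the supply unsold. The seller collects at least $(1-q)mp$. Any one buyer could instead bid exactly $p$ for the units she wants at price $p$, and ignore the aftermarket. She would receive at least a fraction $q$ of those units, and hence at least a fraction $q$ of the surplus she would have if supply were unlimited. These surpluses sum to at least $W-mp$ in expectation. Revenue plus the buyers' fallback utilities is thus at least
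\[
(1-q)\,mp+q\,(W-mp).
\]
Independence lets us average this bound over the equilibrium bids. The full proof consists of Lemma~\ref{lem:fixed} and the proof of Theorem~\ref{thm:reserve}, and it uses no outside result.

\paragraph{What Becomes Simpler.}
The only earlier proof we know is that of \citet{BILL}. It draws a second valuation profile and forms two hybrids of the true and drawn profiles for each buyer. One hybrid determines an optimal allocation that caps her bid, and the other determines a number of unsold units. The proof then passes to an optimal allocation of that smaller supply and changes variables to undo the hybrids. The argument is repeated for an imprecise reserve.

All of these steps can be dropped. The cap is unnecessary, because asking for additional profitable units at the reserve cannot raise the price a buyer pays. Without the cap, her bid depends only on her own valuation and $p$. The effect of a shortage is then controlled by the concavity of that one valuation.

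\paragraph{Posted Prices and Smooth Auctions.}
Lemma~\ref{lem:fixed} also handles the other two remedies when valuations are independent. For $(\alpha,\beta)$-balanced posted prices it gives the full $1/(1+\alpha\beta)$ guarantee, with heterogeneous items and bundle prices, again without a second valuation profile (Theorem~\ref{thm:posted}). For smooth auctions it reproduces the known argument (Theorem~\ref{thm:smooth}). That argument was already short, and we claim no simplification of it.

\paragraph{Welfare Loss without a Reserve.}
The negative theorem of \citet{BILL} gives a trade mechanism under which the uniform-price auction loses a factor $\Omega(\log m)$, at an equilibrium with undominated bids. Their value distributions are chosen so that a speculator prefers a particular resale price. If the aftermarket fixes that price instead, deterministic values suffice, and the loss grows to $\Omega(m)$ (Theorem~\ref{thm:lower}).

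\subsection{Additional Related Work}

\paragraph{Combined Markets.}
The model and the positive guarantees are due to \citet{BILL}, whose theorem numbers we quote from the arXiv version. We keep three ideas from their proofs: opting out of the aftermarket, bidding exactly the reserve, and counting unsold units. Our negative example keeps their three agents and equilibrium bids, and its dominance argument elaborates theirs. Speculation in single-item auctions with resale was studied by \citet{GT}.

\paragraph{Prophet Inequalities.}
Bounding the optimum by a threshold plus the buyers' excess values goes back to \citet{SC}. \citet{CDL} use this bound for several identical items and unit-demand buyers, and our reserve proof follows the same pattern. For posted prices without resale, \citet{EFRS} show that one per-unit price yields half of the optimum for independent XOS valuations over identical items.

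Balanced prices were developed by \citet{KW}, \citet{FGL} and \citet{DFKL}. The hybrid argument described above is adapted from the last of these. The closest precedents for our treatment of posted prices are \citet{CCFPW} and \citet{BK}. They bound the welfare of item prices, without resale, by a worst case over the set of unsold items. Section~\ref{sec:posted} applies their idea to balanced bundle prices in a combined market.

\paragraph{Price of Anarchy.}
Proving an inequality for every action profile and then averaging at equilibrium is the smoothness method of \citet{R} and \citet{ST}. Lemma~\ref{lem:fixed} is an instance of that method. Our contribution is the choice and analysis of the deviations to which it is applied.

\section{Preliminaries}

\subsection{The Basic Setting}

\paragraph{The Allocation Problem.}
There are $m$ identical items and $n$ risk-neutral agents, whose utility is value minus payment. Agent $i$ values $k$ items at $v_i(k)$. We assume that $v_i(0)=0$ and that the marginal values $v_i(k)-v_i(k-1)$ are non-negative and non-increasing. The valuations $v_i\sim F_i$ are private and independent. Let $\opt(\vv)$ be the largest total value of a feasible allocation, and let $W=\E[\opt(\vv)]$, which we assume is finite.

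\paragraph{Mechanisms.}
A primary mechanism maps an action profile $a$ to an allocation and non-negative payments. We write $\rev(a)$ for the total payment, and $u_i(a;v_i)$ for the utility of agent $i$ if she keeps her allocation. Both are averaged over any randomness in the mechanism.

In the \emph{uniform-price auction with reserve $p$}, each agent submits $m$ non-negative, non-increasing marginal bids. A bid is \emph{eligible} if it is at least $p$. The $m$ highest eligible bids win, or all of them if there are fewer than $m$. Ties may be broken in any way. The price per unit is the larger of $p$ and the highest losing bid (or $p$ if no bid loses). The auction without a reserve is the case $p=0$.

\paragraph{The Combined Market.}
After the primary mechanism, each agent sees the allocation, her own payment, and a signal. The signals may depend arbitrarily on the valuations, actions and outcome. A secondary mechanism then reallocates the items and makes further transfers.

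\begin{definition}[\citealp{BILL}]
A secondary mechanism is a \emph{trade mechanism} if it has two properties.
\begin{itemize}
\item \emph{Voluntary participation:} given her valuation and the initial allocation, each agent has an opt-out action. Whatever the others do, this action gives her utility in the secondary mechanism at least her value for her initial holding.
\item \emph{Weak budget balance:} the agents' secondary payments always sum to at least zero.
\end{itemize}
\end{definition}

A \emph{combined market} consists of a primary mechanism, a signaling protocol and a trade mechanism. A strategy maps an agent's valuation, using private randomness, to a primary action and a plan for the aftermarket. In a \emph{Bayes-Nash equilibrium} (BNE), no agent can raise her expected utility over the two stages by changing her strategy. We write $\wel$ for the expected total value of the final allocation. A \emph{perfect Bayesian equilibrium} also requires optimal aftermarket play after every history, under beliefs that obey Bayes' rule where it applies.

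\subsection{Extensions}

Sections~\ref{sec:fixed} and~\ref{sec:posted} allow a finite set of heterogeneous items and arbitrary non-negative valuations over bundles. An allocation is then a tuple of disjoint bundles. For a set $S$ of items, let $\opt(\vv,S)$ be the largest total value of an allocation of items from $S$, and let $W(S)=\E[\opt(\vv,S)]$.

\section{Welfare Loss at a Fixed Resale Price}

We begin with an example showing why the auction needs modifying. Later sections do not depend on it. As in \citet{BILL}, dominance between bids is evaluated using the payoffs that result from optimal aftermarket play.

\begin{theorem}\label{thm:lower}
For every $m\ge4$ there are deterministic valuations and a trade mechanism such that the uniform-price auction without a reserve, followed by that mechanism, has a perfect Bayesian equilibrium with $\wel=12W/(m+9)$ in which no bid is weakly dominated.
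\end{theorem}

\begin{example}\label{ex:lower}
Agent $A$ has marginal values $(2,2,0,\dots,0)$, agent $B$ has $(2,\frac12,\dots,\frac12)$, and the speculator $C$ has no value for the items. In the aftermarket, $C$ chooses how many of her units to offer at the fixed price of $1$ each. First $A$ and then $B$ may buy any of the units on offer.
\end{example}

Consider the following strategies. Agents $A$ and $B$ bid $2$ on one unit each, $C$ bids $1$ on $m-2$ units, and all other bids are zero. After any auction outcome, $C$ offers everything she holds. While supply lasts, $A$ buys until she holds at least two units, and $B$ buys until she holds at least one.

\begin{proposition}\label{prop:lower}
These strategies form a perfect Bayesian equilibrium. None of the three bids is weakly dominated, even by a randomized bid.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. In this equilibrium $A$ ends with two units and $B$ with one, so $\wel=6$. The optimum is $6+(m-3)/2=(m+9)/2$, and Theorem~\ref{thm:lower} follows.

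\paragraph{Discussion.}
Theorem~\ref{thm:lower} implies Theorem~1 of \citet{BILL}, which permits any trade mechanism. Their example has the further feature that the speculator chooses the resale price. We do not claim a linear loss for that aftermarket.

\section{Price of Anarchy via Fixed Action Profiles}\label{sec:fixed}

For each agent $i$, choose a \emph{fallback} $\tau_i$: a possibly randomized map from her valuation to a primary action. For a fixed primary action profile $a$, define
\[
G(a)=\sum_i \E_{v_i\sim F_i}\bigl[u_i(\tau_i(v_i),a_{-i};v_i)\bigr],
\]
where the expectation includes any randomness in $\tau_i$. The profile $a$ is held constant inside this expectation. Neither the aftermarket nor an equilibrium enters the definition.

\begin{lemma}\label{lem:fixed}
With independent valuations, every BNE of a combined market satisfies
\[
\wel\ \ge\ \inf_a\,\{G(a)+\rev(a)\}.
\]
\end{lemma}

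\begin{proof}
Let $\hat a$ be the random profile of primary actions at equilibrium, and let $U$ be the sum of the agents' expected equilibrium utilities. Agent $i$ can play $\tau_i(v_i)$ and then opt out, which earns her at least $\E[u_i(\tau_i(v_i),\hat a_{-i};v_i)]$. Her valuation and private randomness are independent of $\hat a_{-i}$, so we may average over them first. Summing the equilibrium conditions gives
\begin{equation}\label{eq:utility}
U\ \ge\ \E[G(\hat a)].
\end{equation}
Welfare equals utility plus the payments of both stages, and the secondary payments have a non-negative sum. Hence
\begin{equation}\label{eq:welfare}
\wel\ \ge\ U+\E[\rev(\hat a)].
\end{equation}
The two inequalities prove the lemma.
\end{proof}

\subsection{Application: Smooth Auctions}

\begin{definition}[\citealp{ST}]
For $\lambda>0$ and $\mu\ge1$, a mechanism is \emph{$(\lambda,\mu)$-smooth} if for each $\vv$ there are action distributions $D_i(\vv)$ such that, for all $a$,
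\[
\sum_i\E_{a_i'\sim D_i(\vv)}[u_i(a_i',a_{-i};v_i)]\ \ge\ \lambda\,\opt(\vv)-\mu\,\rev(a).
\]
\end{definition}

\begin{theorem}[\citealp{BILL}, Theorem 2]\label{thm:smooth}
If the primary mechanism is $(\lambda,\mu)$-smooth, so is the combined market. Suppose also that valuations are independent and, if $\mu>1$, that each agent has a primary action guaranteeing non-negative utility. Then every BNE has $\wel\ge\lambda W/\mu$.
\end{theorem}

The condition for $\mu>1$ is the usual withdrawal assumption of the smoothness framework, which we have made explicit. The proof is in Appendix~\ref{app:smooth}.

\section{Welfare Guarantees from Balanced Posted Prices}\label{sec:posted}

In a posted-price mechanism, agents arrive in an arbitrary fixed order, and each buys a bundle $T$ of the remaining items at price $p(T)$. An action is a purchasing plan, which selects a bundle as a function of what the agent has seen on arrival.

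\begin{definition}[\citealp{DFKL}, as specialized by \citealp{BILL}]
A non-negative price function $p^{\vv}$ is \emph{$(\alpha,\beta)$-balanced} for $\vv$ if the following holds. For every allocation $x$, with set $S$ of unallocated items, and every allocation $y$ of items from $S$,
\[
\sum_i p^{\vv}(x_i)\ge\frac{\opt(\vv)-\opt(\vv,S)}{\alpha}
\qquad\text{and}\qquad
\sum_i p^{\vv}(y_i)\le\beta\,\opt(\vv,S).
\]
\end{definition}

\begin{theorem}[\citealp{BILL}, Theorem 4]\label{thm:posted}
Let valuations be independent, let $\alpha,\beta\ge1$, and let $p^{\vv}$ be $(\alpha,\beta)$-balanced for each $\vv$. Post the prices $p(T)=\frac{\alpha}{1+\alpha\beta}\E[p^{\vv}(T)]$. For any signaling protocol and trade mechanism, every BNE of the combined market has $\wel\ge W/(1+\alpha\beta)$.
\end{theorem}

\begin{proof}
Put $\gamma=1/(1+\alpha\beta)$. The fallback of agent $i$ is to buy an available bundle maximizing $v_i(T)-p(T)$. Fix an action profile $a$, and let $S$ be the set it leaves unsold. Taking expectations in the two balance conditions gives
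\[
\rev(a)\ge\gamma\,(W-W(S))
\qquad\text{and}\qquad
\sum_i p(y_i)\le(1-\gamma)\,W(S)
\]
for every allocation $y$ of items from $S$.

If one agent switches to her fallback, the purchases before hers do not change, so all of $S$ is available to her. For any $\vv$, let $y$ attain $\opt(\vv,S)$. Agent $i$ could buy $y_i$, and therefore
\[
\sum_i u_i(\tau_i(v_i),a_{-i};v_i)\ \ge\ \sum_i\bigl(v_i(y_i)-p(y_i)\bigr)\ \ge\ \opt(\vv,S)-(1-\gamma)W(S).
\]
Averaging over $\vv$ gives $G(a)\ge\gamma W(S)$. Thus $G(a)+\rev(a)\ge\gamma W$, and Lemma~\ref{lem:fixed} applies.
\end{proof}

\section{Main Theorem: Uniform-Price Auction with a Reserve}\label{sec:reserve}

We return to identical items and prove the main theorem.

\begin{theorem}\label{thm:reserve}
Let $m$ identical items be sold by uniform-price auction with reserve $p\ge0$, to agents with independent valuations and non-increasing marginal values. For any signaling protocol and trade mechanism, every BNE of the combined market has
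\[
\wel\ \ge\ \min\{mp,\ W-mp\}.
\]
In particular, the reserve $p=W/(2m)$ guarantees $\wel\ge W/2$.
\end{theorem}

\begin{proof}
Welfare is non-negative, so we may assume $p>0$. Let
\[
s_i=\max_{0\le k\le m}\{v_i(k)-pk\}\ \ge\ 0,
\]
and let $d_i$ be the smallest maximizer. Choosing each $k$ according to an optimal allocation shows that
\begin{equation}\label{eq:surplus}
\sum_i s_i\ \ge\ \opt(\vv)-mp.
\end{equation}
The fallback of agent $i$ is to bid $p$ on $d_i$ units and zero on the rest.

Fix a bid profile $a$, and let $q\in[0,1]$ be the fraction of the supply it leaves unsold. Then $\rev(a)\ge(1-q)mp$. Suppose that agent $i$ alone switches to her fallback and wins $k\le d_i$ units.
\begin{itemize}
\item She pays $pk$. Indeed, if $k>0$ then a bid of $p$ wins, so no losing bid exceeds $p$.
\item She wins $k\ge qd_i$ units. This is trivial if $q=0$. If $q>0$, all eligible bids in $a$ were winning, so her rivals have at most $(1-q)m$ eligible bids. Hence $k\ge\min\{d_i,qm\}\ge qd_i$.
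\end{itemize}
The function $j\mapsto v_i(j)-pj$ is concave and vanishes at zero. So if $d_i>0$, her utility is at least $(k/d_i)s_i\ge qs_i$. If $d_i=0$, her utility is $0=qs_i$.

Now sum over $i$ and average over $\vv$, with $a$ and $q$ held fixed. By~\eqref{eq:surplus},
\[
G(a)+\rev(a)\ \ge\ q\,(W-mp)+(1-q)\,mp\ \ge\ \min\{mp,\ W-mp\}.
\]
Lemma~\ref{lem:fixed} completes the proof.
\end{proof}

\paragraph{Imprecise Reserves.}
The case $p=W/(2m)$ is Theorem~5 of \citet{BILL}. Their Theorem~6 and Corollary~2, on errors in the reserve, follow from the identity $\min\{mp,W-mp\}=W/2-|mp-W/2|$.

\begin{corollary}
In the setting of Theorem~\ref{thm:reserve}, a reserve within $\epsilon$ of $W/(2m)$ guarantees $\wel\ge W/2-m\epsilon$. Whenever an estimate $\psi\ge0$ satisfies $|\psi-W|\le\epsilon W$, the reserve $\psi/(2m)$ guarantees $\wel\ge(1-\epsilon)W/2$.
\end{corollary}

\paragraph{Other Payment Rules and Valuations.}
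The proof needs only that each unit sold costs at least the reserve and at most the bid that wins it. It therefore also covers pricing at the lowest winning bid, and the discriminatory auction with a reserve. Concavity enters only through $v_i(k)/k\ge v_i(d_i)/d_i$ for $0<k\le d_i$, so non-increasing average values suffice.

\appendix

\section{Deferred Proof for Smooth Auctions}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let agent $i$ follow an action from $D_i(\vv)$ by opting out. Her utility in the combined market is at least her utility in the primary mechanism, and the combined revenue is at least the primary revenue. The smoothness inequality is therefore preserved.

For the welfare bound, let $\tau_i$ draw $\mathbf w_{-i}$ from the other agents' priors and play $D_i(v_i,\mathbf w_{-i})$. By independence, $(v_i,\mathbf w_{-i})$ has the same law as $\vv$. Averaging the smoothness inequality gives $G(a)\ge\lambda W-\mu\rev(a)$ for every $a$. Also $(\mu-1)U\ge0$, because for $\mu>1$ each agent can secure non-negative utility and opt out. By~\eqref{eq:utility} and~\eqref{eq:welfare},
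\[
\mu\,\wel\ \ge\ \mu U+\mu\,\E[\rev(\hat a)]\ \ge\ \E[G(\hat a)+\mu\,\rev(\hat a)]\ \ge\ \lambda W.\qedhere
\]
\end{proof}

\section{Verifying the Low-Welfare Equilibrium}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The aftermarket of Example~\ref{ex:lower} is a trade mechanism, since anyone may decline to trade and the payments sum to zero. The prescribed aftermarket play is optimal after every history. The buyers take exactly the available units worth more than $1$ to them, and offering more units never reduces the sales of $C$. Valuations are deterministic, so beliefs play no role.

\medskip\noindent\emph{Equilibrium.}
There are exactly $m$ positive bids, so the auction price is zero. The utilities of $A,B,C$ are $3,2,1$.

A deviator who wins additional units displaces a bid of at least $1$. Every unit she acquires in either stage then costs at least $1$, which bounds the three utilities by $2,1,0$ respectively.

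Now consider a deviator who wins no additional units. If she is $A$ or $B$, any unit beyond her first costs $1$, so she earns at most $3$ or $2$ respectively. If she is $C$, both bids of $2$ still win, so she resells at most one unit and earns at most $1$.

\medskip\noindent\emph{Dominance.}
Fix an agent. She bids $h$ on $k$ units, where $(h,k)=(2,1)$ for a buyer and $(h,k)=(1,m-2)$ for $C$. Suppose that a random bid $b=(b_1\ge\dots\ge b_m)$ does at least as well in expectation against every profile of opposing bids. We show that $b$ is almost surely her equilibrium bid. Her \emph{rival} is $A$ if she is $B$, and is $B$ otherwise. Bids not mentioned below are zero.

\begin{enumerate}
\item \emph{$b_1\le h$ almost surely.} Let the rival bid $t>h$ on all $m$ units. Winning nothing, as the equilibrium bid does, earns zero. Winning anything earns less than zero, since each unit costs at least $t$ and brings at most $h$. Hence $\Pr[b_1>t]=0$ for all $t>h$.

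\item \emph{$b_{k+1}=0$ almost surely.} Let the rival bid $3$ on $m-k$ units. By step 1, these bids win. The equilibrium bid wins the other $k$ units for free and earns $2$: a buyer consumes her unit, and $C$ sells two units to $A$. The bid $b$ cannot bring more than $2$ in value or resale revenue. If $b_{k+1}>0$, it wins $k$ units at a positive price and so earns less than $2$.

\item \emph{For a buyer, $b_1=2$ almost surely.} Let the rival bid $t\in(0,2)$ on all $m$ units. The equilibrium bid earns $2-t$. By step 2, $b$ earns either $2-t$ or zero, and it earns zero when $b_1<t$. Hence $\Pr[b_1<t]=0$ for all such $t$.

\item \emph{For $C$, $b_k=1$ almost surely.} Let $\ell$ be the minimum of the support of $b_k$, and suppose that $\ell<1$. Choose $t\in(\ell,1)$ with $\Pr[b_k=t]=0$, close enough to $\ell$ that
\[
1-kt>-(k-1)\ell.
\]
This is possible because the inequality holds at $t=\ell$. Let $B$ bid $3$ on one unit, and let $A$ bid $t$ on two.

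If $b_k>t$, then $C$ wins $k$ units at price $t$ and resells one. She earns $1-kt$, as she does with the equilibrium bid. If $b_k<t$, all three positive opposing bids win, nobody buys from $C$, and the auction price is $b_k$. She then earns $-(k-1)b_k\le-(k-1)\ell<1-kt$. The second case has positive probability, a contradiction.
\end{enumerate}
Since bids are non-increasing, these steps determine $b$ almost surely. No randomized bid therefore weakly dominates the equilibrium bid.
\end{proof}

\end{document}
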